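# Sharp Generalization Bounds for Message Passing Networks on Sparse Mixtures of Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform generalization error of Lipschitz message passing neural networks (MPNNs) trained on $m$ graphs. The graphs have $N$ nodes and edge density of order $N^{-\alpha}$, and are sampled with noise level $\varepsilon$ from $\Gamma$ template graphons. For templates of dimension $D$, Maskey, Kutyniok and Levie stated a bound that improves with $N$ when $\alpha<1/(2D+2)$. We show that its dependence on $m$ is incorrect, and we prove bounds that cover much sparser graphs. For the full Lipschitz class and $D\ge3$, the mean squared error is $O(\Gamma/m+N^{-2(1-\alpha)/D}+\varepsilon^2)$. For $\alpha<1$, this is optimal until $m$ is exponential in the average degree. For networks with $M$ parameters, the rate is $\Gamma/m+(M/m)(1/N+\varepsilon^2)$ up to a logarithm, again with a matching lower bound. The second result needs no continuity of the templates and holds for all $\alpha\in[0,1]$, including bounded average degree. It rests on a sub-Gaussian concentration inequality for MPNNs whose constant does not depend on the sparsity.

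## 1 Introduction

Message passing neural networks (MPNNs) (Gilmer et al., 2017) are a standard architecture for learning from graphs with node features. Each layer applies the same functions around every node, and a pooling layer averages the results. A large graph should therefore carry more statistical information than a small one. We determine how much more, and how the answer depends on the sparsity of the graph and the size of the network.

### 1.1 Uniform Generalization Bounds

Let $R_{\rm emp}(\Theta)$ be the average loss of a network $\Theta$ on $m$ independent labelled graphs, and let $R_{\rm exp}(\Theta)$ be its expected loss. Since a trained network depends on the data, we consider, for a hypothesis class $\mathcal H$,

$$\mathcal E_m(\mathcal H)=\mathbb E\Big[\sup_{\Theta\in\mathcal H}\big(R_{\rm emp}(\Theta)-R_{\rm exp}(\Theta)\big)^2\Big].$$

Maskey, Kutyniok and Levie (2024) study the class $\mathrm{Lip}$ of all MPNNs with given depth, Lipschitz constants and bias bounds. Their data come from $\Gamma$ Lipschitz graphons on spaces of dimension $D$. After lower order terms are absorbed, their Theorem 2.1 states that

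$$\mathcal E_m(\mathrm{Lip})\lesssim\frac{2^\Gamma}{m}+\frac{2^\Gamma}{m}\Big(\mathbb E\big[(1+\log N)\,N^{2\alpha-\frac1{D+1}}\big]+\varepsilon\Big).\tag{1}$$

The complexity of the networks enters only the constant of the second term. Thus (1) predicts that large graphs compensate for complexity when $\alpha<1/(2D+2)$. All our references to that paper are to its arXiv version.

### 1.2 Main Contribution

Inequality (1) is false as stated. We give a one-layer example that satisfies its assumptions and has $\mathcal E_m\gtrsim m^{-1/2}$ for fixed $N$. However, its qualitative prediction holds much more generally: we prove it for every $\alpha\in[0,1]$ and for merely measurable templates with degrees bounded below.

The table summarizes our rates for a fixed graph size $N\ge2$. Each upper bound also contains a term $\Gamma/m$, which replaces $2^\Gamma/m$ and is necessary in general.

| Hypothesis class | Templates | Upper bound | Worst-case lower bound |
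|---|---|---|---|
| All of $\mathrm{Lip}$ | Lipschitz, $D\ge3$ | $N^{-2(1-\alpha)/D}+\varepsilon^2$ | The same, if $\log(2mN)\le N^{1-\alpha}$ |
| $M\le m$ parameters | Measurable | $\frac Mm\big(\frac1N+\varepsilon^2\big)\log N$ | $\frac Mm\big(\frac1N+\varepsilon^2\big)$ |
| Width at most $w$ | Measurable, $\varepsilon=0$ | $(mN)^{-1/(w+1)}$ | $(mN^{2-\alpha})^{-1/w}$ |

The second row has the product form of (1), with $N^{-1}$ in place of $N^{2\alpha-1/(D+1)}$. The upper bounds hold for mean and normalized sum aggregation, on directed and undirected graphs.

Our main tool is Theorem 3.4. It shows that the loss of a fixed MPNN fluctuates at scale $N^{-1/2}+\varepsilon$ at every sparsity level. This includes $\alpha=1$, where the network need not converge to its graphon counterpart.

### 1.3 Related Work

**Convergence and transferability of GNNs.** Keriven et al. (2020) prove convergence of a fixed graph convolutional network when degrees are at least logarithmic. Cordonnier et al. (2023) treat general aggregations on weighted graphs. Convergence that is uniform in the network is due to Maskey et al. (2022, 2024), whose layer-wise comparison we refine in Theorem 3.5. Levin and Chandrasekaran (2026) obtain sampling rates for models with inputs of any size. Benedikt and Zhukovskii (2026) prove concentration for languages with aggregation operators on random graphs.

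**Generalization bounds of GNNs.** Garg et al. (2020) and Liao et al. (2021) use Rademacher and PAC-Bayes methods. Levie (2023), Rauchwerger et al. (2024) and Amran et al. (2026) cover spaces of graphs, the last including sparse graphs. These bounds hold for arbitrary distributions and do not improve with $N$. Wang et al. (2024) obtain improvement with $N$ for graphs sampled from manifolds.

The result closest to our concentration inequality is that of Keriven and Viegas (2026), on node-level learning from one graph. For graph convolutional networks at edge density $\rho\gtrsim(\log N)/N$, they obtain an estimation error of $\sqrt{\log N}/\min(\rho N,\sqrt N)$. Their task and normalization differ from ours. Their rate reaches the scale $N^{-1/2}$ for $\alpha\le1/2$, whereas ours does so for all $\alpha\le1$.

**Techniques.** We use the coupling method of Marton (1996); see Gozlan et al. (2020) for a version for Poisson processes. The description of a node's influence by random walks appears in Xu et al. (2018). Separating class frequencies from fluctuations within classes follows Xu and Mannor (2012) and Maskey et al. (2022). Lower bounds based on the distance to a sample go back to Dudley (1969).

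## 2 MPNNs and their Generalization on Mixtures of Graphons

A graph-signal consists of an adjacency matrix $\mathbf A=(a_{ij})\in\{0,1\}^{N\times N}$ and features $\mathbf f_1,\dots,\mathbf f_N\in\mathbb R^F$. The degrees are $d_i=\sum_ja_{ij}$. Euclidean spaces carry the maximum norm $\|\cdot\|$. For a signed measure $\kappa$ on a metric space, $\|\kappa\|_{\rm BL}$ is the supremum of $\int\varphi\,d\kappa$ over $1$-Lipschitz functions with $|\varphi|\le1$. The sub-Gaussian norm $\|\cdot\|_{\psi_2}$ is recalled in Appendix B.

### 2.1 Random Graph Models

A *template* consists of a standard Borel probability space $(\chi,\mu)$, a measurable graphon $W:\chi^2\to[0,1]$ and a measurable signal $f:\chi\to\mathbb R^F$. We write $d_W(x)=\int W(x,x')\,d\mu(x')$. The *noise* is a jointly measurable random pair of functions $(V,g)$, both bounded by $\varepsilon$, such that $W+V$ takes values in $[0,1]$.

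Fix $\alpha\in[0,1]$ and put $\rho=N^{-\alpha}$. To sample a graph-signal, draw the noise and, independently, i.i.d. points $X_1,\dots,X_N\sim\mu$. Then set

$$\mathbf f_i=(f+g)(X_i),\qquad a_{ij}\sim\mathrm{Ber}\big(\rho\,(W+V)(X_i,X_j)\big).$$

In the *directed* model of Maskey et al. (2024), all entries are conditionally independent. In the *undirected* model, $W$, $V$ and $\mathbf A$ are symmetric, and the entries with $i\le j$ are conditionally independent. We call the independent entries *edge variables*. Our upper bounds also allow the diagonal to be set to zero.

### 2.2 Message Passing Neural Networks

Let $P_{ij}=a_{ij}/s_i$, where $s_i=\max(d_i,1)$ for *mean aggregation* and $s_i=N$ for *normalized sum aggregation*. In both cases $P$ is substochastic. An MPNN with message functions $\Phi^{(t)}$, update functions $\Psi^{(t)}$ and readout $\Upsilon$ starts from $\mathbf f^{(0)}=\mathbf f$ and computes

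$$\mathbf f_i^{(t)}=\Psi^{(t)}\Big(\mathbf f_i^{(t-1)},\sum_jP_{ij}\,\Phi^{(t)}\big(\mathbf f_i^{(t-1)},\mathbf f_j^{(t-1)}\big)\Big),\qquad \Theta(\mathbf A,\mathbf f)=\Upsilon\Big(\frac1N\sum_i\mathbf f_i^{(T)}\Big).$$

Fix $L,B,K,T\ge1$. The class $\mathrm{Lip}$ consists of the $T$-layer networks, of any widths, whose message and update functions are $L$-Lipschitz and have norm at most $B$ at the origin, and whose readout is $K$-Lipschitz. The subclass $\mathrm{Lip}^{(w)}$ also requires $\|\Upsilon(0)\|\le B$ and that all feature, message and output dimensions be at most $w$.

All inputs below satisfy $\|\mathbf f_i\|\le B+1$. By induction, all features and messages are then bounded by a constant $R=R(L,B,T)$.

### 2.3 Continuous MPNNs

Let $\kappa_x=W(x,\cdot)\mu/d_W(x)$ for mean aggregation, and $\kappa_x=W(x,\cdot)\mu$ for normalized sum aggregation. The continuous MPNN starts from $f^{(0)}=f$ and computes

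$$f^{(t)}(x)=\Psi^{(t)}\Big(f^{(t-1)}(x),\int\Phi^{(t)}\big(f^{(t-1)}(x),f^{(t-1)}(x')\big)\,d\kappa_x(x')\Big).$$

Its output is $\Theta(W,f)=\Upsilon(\int f^{(T)}d\mu)$.

### 2.4 Graph Classification Setting

A label $y\in[\Gamma]$ is drawn with probability $\gamma_y$. Independently, a size $N$ is drawn from a distribution $\nu$. The graph-signal is then sampled from the template $(\chi^y,\mu^y,W^y,f^y)$. The law of the noise may depend on $y$, but not on $N$. We assume throughout that

$$d_{W^y}\ge d_{\min}>0,\qquad \sup_x\|f^y(x)\|\le B,\qquad \varepsilon\le d_{\min}/2.$$

The loss $\mathcal L(z,y)$ is bounded, and is $L_{\mathcal L}$-Lipschitz in $z$.

A template is *admissible* if, in addition, the following hold.

1. The space $\chi$ is a compact metric space of diameter at most $1$, covered by at most $C_\chi r^{-D}$ balls of radius $r$ for every $r\in(0,1]$.
2. The graphon is $L_W$-Lipschitz in each variable, and the signal is $L_f$-Lipschitz.

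Constants $C,c>0$ may change from line to line. They depend only on $L,B,K,T,d_{\min},L_{\mathcal L},\|\mathcal L\|_\infty$ and, where admissibility is assumed, on $C_\chi,D,L_W,L_f$. In particular, they do not depend on $\alpha$, $F$ or the widths.

### 2.5 The Main Generalization Result

For $n\ge1$, define

$$\omega_D(n)=\begin{cases}n^{-1/2}&D<2,\\ n^{-1/2}\log(1+n)&D=2,\\ n^{-1/D}&D>2.\end{cases}$$

With $\tau_k=\min\{\nu(N\le k),\nu(N>k)\}$, put

$$\sigma^2=\mathbb E_{N\sim\nu}\Big[\frac1N\Big]+\varepsilon^2,\qquad J=\sum_{k\ge1}\frac{\sqrt{\tau_k}}{k}.$$

The number $J$ measures the spread of the graph sizes. It is zero for a fixed size, and is at most $1+\log(N_{\max}/N_{\min})$ for sizes in $[N_{\min},N_{\max}]$.

Let $\mathrm{dist}(\Theta,\Theta')$ be the supremum of the absolute difference between the losses of two networks, over all labels and all graph-signals with features bounded by $B+1$. For a class $\mathcal H$, let $h(r)$ be one plus the logarithm of the smallest size of an $r$-net in $\mathcal H$.

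**Theorem 2.1.** *Let $\alpha\in[0,1]$.*

*(i) If the templates are admissible, then*

$$\mathcal E_m(\mathrm{Lip})\le C\Big(\frac\Gamma m+\big(\mathbb E_{N\sim\nu}\,\omega_D(N^{1-\alpha})\big)^2+\varepsilon^2\Big).$$

*(ii) Without admissibility, for every $\mathcal H\subset\mathrm{Lip}$, $r>0$ and $u\in[0,r]$,*

$$\sqrt{\mathcal E_m(\mathcal H)}\le C\Big((1+J)\sqrt{\frac\Gamma m}+\sigma\sqrt{\frac{h(r)}m}+u+\frac1{\sqrt m}\int_{u/2}^{r/2}\sqrt{h(s)}\,ds\Big).$$

An *$M$-parameter class* is a family $\{\Theta_\theta\}\subset\mathrm{Lip}$, indexed by a subset of $[-1,1]^M$, with $\mathrm{dist}(\Theta_\theta,\Theta_{\theta'})\le\Lambda\|\theta-\theta'\|$. Fixed architectures built from perceptrons with bounded weights and Lipschitz activations are examples.

**Corollary 2.2.** *Let $\alpha\in[0,1]$ and $E_0=C(1+J)^2\Gamma/m$. The following hold without admissibility.*

*(a) Every $M$-parameter class satisfies*

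$$\mathcal E_m(\mathcal H)\le E_0+C\,\frac{M\sigma^2}{m}\log\Big(2+\frac\Lambda\sigma\Big).$$

*(b) We have $\mathcal E_m(\mathrm{Lip}^{(w)})\le E_0+C_w(\sigma^2/m)^{1/(w+1)}$, where $C_w$ also depends on $w$.*

*(c) We have $\mathcal E_m(\mathrm{Lip})\le E_0+\vartheta(\sigma^2/m)$, where $\vartheta(t)\to0$ as $t\to0$. The function $\vartheta$ depends only on $F$, $\Gamma$ and the constants above.*

Thus the effective sample size in the complexity term is $m/\sigma^2$. For noiseless graphs of one size, this is the total number of nodes $mN$, whatever the sparsity.

For the lower bounds we use mean aggregation, the directed model with $W\equiv1$, and a fixed size $N\ge2$. The loss is $\mathcal L(z,y)=\min\{1,\|z-e_y\|\}$, where $e_y$ is a standard basis vector of $\mathbb R^\Gamma$.

**Theorem 2.3.** *Let $\alpha\in[0,1]$ and $n=N^{1-\alpha}$. The following hold with an absolute constant $c>0$.*

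*(i) Let $\Gamma=1$, $\varepsilon=0$, $\chi=[0,1]^D$ with Lebesgue measure, and $f(x)=x$. Then*

$$\mathcal E_m(\mathrm{Lip}^{(D)})\ge c\,(mN^{2-\alpha})^{-1/D},\tag{2}$$

$$\mathcal E_m(\mathrm{Lip})\ge c\,n^{-2/D}(2mN)^{-16/(Dn)}.\tag{3}$$

*(ii) Let $2\le M\le m$. Each of the quantities*

$$cM/(mN),\qquad cM\varepsilon^2/m,\qquad c\Gamma/m$$

*is a lower bound on $\mathcal E_m(\mathcal H)$ for some mixture with $F=M$ and some $M$-parameter class with $\Lambda=B+1$. The first two mixtures have $\Gamma=1$, and the third has $\Gamma=M$. The last two have constant templates.*

Suppose that $D\ge3$ is an integer, $2\le\Gamma\le m$ and $\log(2mN)\le N^{1-\alpha}$. Combine (3) with part (ii) for $M=m$ and for $M=\Gamma$. Together with Theorem 2.1(i), this gives

$$\sup\,\mathcal E_m(\mathrm{Lip})\asymp\frac\Gamma m+N^{-2(1-\alpha)/D}+\varepsilon^2.$$

The supremum is over admissible mixtures of at most $\Gamma$ templates, with any signal dimension and with fixed regularity constants that allow these examples.

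## 3 Concentration and Uniform Convergence of Graph MPNNs

Fix a label $y$ and a size $N$. Write $\ell=\ell(P,\mathbf f)$ for the loss of a network in $\mathrm{Lip}$; this makes sense for any substochastic matrix $P$. Define

$$\pi_t(i)=\frac1N\sum_j(P^t)_{ji},\qquad \pi=\sum_{t=0}^T\pi_t.$$

Thus $\pi_t(i)$ is the probability that a random walk with uniform start is at $i$ at time $t$. The walk is killed with the probability missing from each row of $P$. The weights in the next lemma depend on only one of the two inputs, which is essential later.

**Lemma 3.1.** *Let $P,P'$ be substochastic and $\Delta_i=\sum_j|P_{ij}-P'_{ij}|$. Then*

$$|\ell(P,\mathbf f)-\ell(P',\mathbf f')|\le C\sum_i\pi(i)\big(\|\mathbf f_i-\mathbf f_i'\|+\Delta_i\big).$$

*If the matrices come from graphs $\mathbf A,\mathbf A'$, then $\Delta_i\le2\min\{1,\sum_j|a_{ij}-a'_{ij}|/s_i\}$.*

*Proof.* Let $v_t(i)$ be the distance between the two features of node $i$ at layer $t$. The aggregated messages differ by at most $L\sum_jP_{ij}(v_{t-1}(i)+v_{t-1}(j))+R\Delta_i$. Hence, coordinatewise,

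$$v_t\le C\big((I+P)v_{t-1}+\Delta\big).\tag{4}$$

Iteration gives $v_T\le C\sum_{t=0}^TP^t(v_0+\Delta)$. Averaging over the nodes, and using that $\Upsilon$ and $\mathcal L$ are Lipschitz, proves the first claim.

For the second, put $k=\sum_j|a_{ij}-a'_{ij}|$. Since $d_i'\le s_i'$ and $|s_i-s_i'|\le k$, we have $\Delta_i\le k/s_i+d_i'|1/s_i-1/s_i'|\le2k/s_i$. Also $\Delta_i\le2$. ∎

We next condition on the latent points. Put $\delta=d_{\min}/16$. Call a matrix $p$ of edge probabilities *regular* if

$$0\le p_{ij}\le\rho\quad\text{and}\quad\sum_jp_{ij}\ge\delta\rho N\qquad\text{for all }i,j.$$

Regular matrices form a convex set. If a graphon $U$ has $d_U\ge d_{\min}/4$, then Hoeffding's inequality for $\sum_{j\ne i}U(X_i,X_j)$, conditionally on $X_i$, gives for $N\ge2$

$$\mathbb P\big((\rho U(X_i,X_j))_{ij}\text{ is not regular}\big)\le Ne^{-(N-1)d_{\min}^2/32}\le Ce^{-cN}.\tag{5}$$

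In the next two statements, $N\ge4(T+1)/\delta$, the features are deterministic, and the edge variables are independent with a regular probability matrix $p$. Both are proved in Appendix A.

**Lemma 3.2.** *For every node $i$,*

$$\mathbb E\,\pi(i)\le\frac CN,\qquad \mathbb E\,\frac{\pi(i)}{s_i}\le\frac C{\rho N^2},\qquad \mathbb E\sum_j\pi(j)^2\Big(1+\frac{\rho N}{s_j}\Big)\le\frac CN.$$

**Proposition 3.3.** *Let $\psi(p,\mathbf f)=\mathbb E\ell$. Then $\|\ell-\psi(p,\mathbf f)\|_{\psi_2}\le CN^{-1/2}$. Moreover, for regular $p,p'$,*

$$|\psi(p,\mathbf f)-\psi(p',\mathbf f')|\le\frac C{\rho N^2}\sum_{i,j}|p_{ij}-p'_{ij}|+\frac CN\sum_i\|\mathbf f_i-\mathbf f'_i\|.\tag{6}$$

We now return to the full model. Let $\bar\ell_\Theta(y,N)$ be the expected loss given the label and the size.

**Theorem 3.4.** *For every $\Theta\in\mathrm{Lip}$ and $\alpha\in[0,1]$, conditionally on $(y,N)$,*

$$\|\ell-\bar\ell_\Theta(y,N)\|_{\psi_2}\le C\big(N^{-1/2}+\varepsilon\big).$$

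*Moreover, $|\bar\ell_\Theta(y,N+1)-\bar\ell_\Theta(y,N)|\le C/N$.*

*Proof.* Since the loss is bounded, we may assume that $N$ exceeds any fixed constant. Condition on the noise and put $U=W+V$, so that $d_U\ge d_{\min}/2$.

*Latent points.* Let $\mathcal G\subset\chi^N$ be the set of configurations with a regular probability matrix, and let $\varphi(X)=\mathbb E[\ell\mid X]$. Changing $k$ points changes $k$ features, and changes at most $2kN$ probabilities by at most $\rho$ each. By (6), $\varphi$ is $C/N$-Lipschitz on $\mathcal G$ for the Hamming distance $d_H$.

As in Combes (2015), we extend it by

$$\tilde\varphi(X)=\inf_{X'\in\mathcal G}\big(\varphi(X')+Cd_H(X,X')/N\big).$$

This function is universally measurable, bounded by a constant and $C/N$-Lipschitz, and it equals $\varphi$ on $\mathcal G$. Write

$$\ell-\mathbb E\tilde\varphi=(\ell-\varphi)\mathbf 1_{\mathcal G}+(\ell-\tilde\varphi)\mathbf 1_{\mathcal G^c}+(\tilde\varphi-\mathbb E\tilde\varphi).$$

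Each term has sub-Gaussian norm at most $CN^{-1/2}$, by Proposition 3.3, by (5) and by McDiarmid's inequality, respectively. After centering, the same bound holds for $\ell-\mathbb E[\ell\mid V,g]$.

*Noise.* Use the same latent points for the noisy and noiseless models. By (5) and (6), their expected losses differ by at most $C(\varepsilon+e^{-cN})$, for every realization of the noise. Hence $|\mathbb E[\ell\mid V,g]-\bar\ell_\Theta(y,N)|\le C(\varepsilon+e^{-cN})$, which proves the first claim.

*Size.* Keep the noise fixed and sample a graph on $N+1$ nodes, with aggregation matrix $P$. Let $P'$ be the aggregation matrix of the subgraph induced on $[N]$, padded with a zero row and column. For either aggregation, $\Delta_i\le2P_{i,N+1}+1/N$ for $i\le N$, and $\Delta_{N+1}\le1$. Therefore

$$\sum_i\pi(i)\Delta_i\le\frac CN+3\sum_{t=0}^{T+1}\pi_t(N+1).$$

By exchangeability, $\mathbb E\pi_t(N+1)\le1/(N+1)$. Dropping the padded node changes the pooled feature by at most $2R/N$. By Lemma 3.1, passing to the induced subgraph thus changes the expected loss by at most $C/N$.

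This subgraph has edge probabilities $\rho\beta U(X_i,X_j)$, where $\beta=(N/(N+1))^\alpha\in[1-1/N,1]$. By (5) and (6), replacing $\beta$ by $1$ changes the expected loss by at most $C/N$. Averaging over the noise completes the proof. ∎

For admissible templates, Lemma 3.2 also gives a bound that is uniform over networks of all widths.

**Theorem 3.5.** *For an admissible template,*

$$\mathbb E\sup_{\Theta\in\mathrm{Lip}}\|\Theta(\mathbf A,\mathbf f)-\Theta(\rho W,f)\|\le C\big(\omega_D(N^{1-\alpha})+\varepsilon\big).$$

*For mean aggregation, $\Theta(\rho W,f)=\Theta(W,f)$. For normalized sum aggregation, $\Theta(\rho W,f)$ is $C$-Lipschitz in $\rho$.*

*Proof.* Let $\kappa_x$ and $f^{(t)}$ correspond to $\rho W$. The total variation norm of $\kappa_x-\kappa_{x'}$ is at most $2L_Wd(x,x')/d_{\min}$. By induction, every $f^{(t)}$ is bounded by $R$ and is $C$-Lipschitz. The measure $\kappa_x$ is either independent of $\rho$ or linear in $\rho$, so the same induction proves the last two claims.

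Define the errors

$$\eta_i=\Big\|\sum_jP_{ij}\delta_{X_j}-\kappa_{X_i}\Big\|_{\rm BL},\qquad \eta_0=\Big\|\frac1N\sum_j\delta_{X_j}-\mu\Big\|_{\rm BL},$$

which do not depend on $\Theta$. Each coordinate of $x\mapsto\Phi^{(t)}(f^{(t-1)}(X_i),f^{(t-1)}(x))$ is bounded by $R$ and is $C$-Lipschitz. Hence $v_t(i)=\|\mathbf f_i^{(t)}-f^{(t)}(X_i)\|$ satisfies (4) with $\eta_i$ in place of $\Delta_i$, and $v_0\le\varepsilon$. The supremum in the theorem is therefore at most

$$C\Big(\varepsilon+\eta_0+\sum_i\pi(i)\eta_i\Big).$$

Lemma 3.2 and (5) give $\mathbb E\sum_i\pi(i)^2\le C/N$; for bounded $N$ this is trivial. By Cauchy–Schwarz and exchangeability,

$$\mathbb E\sum_i\pi(i)\eta_i\le C(\mathbb E\eta_1^2)^{1/2}.$$

To bound $\eta_1$, we may assume $N\ge2$. Condition on the noise and on $X_1$. Let $k$ be the number of neighbors of node $1$ other than itself. Then $k\sim\mathrm{Bin}(N-1,\rho d_U(X_1))$, where $U=W+V$. Given the set of these neighbors, their positions are i.i.d. with law $\tilde\kappa=U(X_1,\cdot)\mu/d_U(X_1)$. For $k\ge1$, let $\hat\kappa$ be their empirical measure. For either aggregation,

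$$\eta_1\le\|\hat\kappa-\tilde\kappa\|_{\rm BL}+\frac2{k+1}+\Big|\frac kN-\rho d_U(X_1)\Big|+\frac{2\varepsilon}{d_{\min}}.$$

The second term accounts for a possible loop. The third is needed only for normalized sums, and has second moment at most $C/N$.

Put $n=\rho N$. By Chernoff's bound, $k\ge cn$ outside an event of probability at most $e^{-cn}$, on which we use $\eta_1\le2$. Fact B.2 now gives $\mathbb E\eta_1^2\le C(\omega_D(n)^2+\varepsilon^2)$. It also gives $\mathbb E\eta_0\le C\omega_D(N)\le C\omega_D(n)$. ∎

## 4 Generalization Analysis of MPNNs on Mixtures of Graphons

We first control the sampling of labels and sizes. Write $\hat{\mathbb E}$ for the average over the training set, and $(y_i,N_i)$ for the label and size of its $i$-th graph.

**Lemma 4.1.** *Let $\mathcal F$ be a class of functions with $|\varphi(y,k)|\le b_0$ and $|\varphi(y,k+1)-\varphi(y,k)|\le b_k$ for all $y$ and $k\ge1$. Then*

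$$\Big\|\sup_{\varphi\in\mathcal F}|(\hat{\mathbb E}-\mathbb E)\varphi|\Big\|_{L^2}\le\sqrt{\frac\Gamma m}\Big(b_0+\sum_{k\ge1}b_k\sqrt{\tau_k}\Big).$$

*Proof.* Let $k_0$ be a median of $\nu$. Put $I_k=\{N>k\}$ for $k\ge k_0$ and $I_k=\{N\le k\}$ for $1\le k<k_0$, so that $\nu(I_k)=\tau_k$. Let $I_0$ contain all sizes. Telescoping from $k_0$ gives

$$\varphi(y,N)=\sum_{k\ge0}\sum_{j=1}^\Gamma c_{jk}\mathbf 1\{y=j,\ N\in I_k\},\qquad |c_{jk}|\le b_k.$$

The empirical deviation of each indicator has $L^2$ norm at most $\sqrt{\gamma_j\nu(I_k)/m}$. Sum these bounds and use $\sum_j\sqrt{\gamma_j}\le\sqrt\Gamma$. ∎

*Proof of Theorem 2.1(i).* Let $\varphi_\Theta(y,N)=\mathcal L(\Theta(N^{-\alpha}W^y,f^y),y)$. For one labelled graph, let $Y=\sup_\Theta|\mathcal L(\Theta(\mathbf A,\mathbf f),y)-\varphi_\Theta(y,N)|$. Then

$$\sup_\Theta|R_{\rm emp}-R_{\rm exp}|\le\sup_\Theta|(\hat{\mathbb E}-\mathbb E)\varphi_\Theta|+\hat{\mathbb E}Y+\mathbb EY.$$

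By Theorem 3.5, Lemma 4.1 applies with $b_k=C(k^{-\alpha}-(k+1)^{-\alpha})$, whose sum is at most $C$. So the first term has $L^2$ norm at most $C\sqrt{\Gamma/m}$.

Since $Y\le2\|\mathcal L\|_\infty$, independence gives $\mathbb E(\hat{\mathbb E}Y)^2\le(\mathbb EY)^2+C/m$. Finally, Theorem 3.5 gives $\mathbb EY\le C(\mathbb E\,\omega_D(N^{1-\alpha})+\varepsilon)$. ∎

*Proof of Theorem 2.1(ii).* Let $\ell_i(\Theta)$ be the loss on the $i$-th training graph, and write

$$R_{\rm emp}(\Theta)-R_{\rm exp}(\Theta)=(\hat{\mathbb E}-\mathbb E)\bar\ell_\Theta+Z_\Theta,\qquad Z_\Theta=\frac1m\sum_{i=1}^m\big(\ell_i(\Theta)-\bar\ell_\Theta(y_i,N_i)\big).$$

By Theorem 3.4 and Lemma 4.1, the supremum of the absolute value of the first term has $L^2$ norm at most $C(1+J)\sqrt{\Gamma/m}$.

Condition on all labels and sizes. The summands of $Z_\Theta$ are then independent and centered. Put $\hat\sigma^2=\varepsilon^2+m^{-1}\sum_i1/N_i$. Theorem 3.4 and Fact B.1 give

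$$\|Z_\Theta\|_{\psi_2}\le\frac{C\hat\sigma}{\sqrt m},\qquad \|Z_\Theta-Z_{\Theta'}\|_{\psi_2}\le\frac{C\,\mathrm{dist}(\Theta,\Theta')}{\sqrt m}.$$

Suppose $u>0$. Let $r_j=2^{-j}r$, and let $j_*$ be the last index with $r_j\ge u$. For each $\Theta$, choose a nearest point $\Theta_j$ in a smallest $r_j$-net. Then

$$|Z_\Theta|\le|Z_{\Theta_0}|+\sum_{j=1}^{j_*}|Z_{\Theta_j}-Z_{\Theta_{j-1}}|+4u.$$

At level $j$ there are at most $e^{2h(r_j)}$ pairs, each at distance at most $3r_j$. By the maximal inequality in Fact B.1, the conditional $L^2$ norm of $\sup_\Theta|Z_\Theta|$ is at most

$$C\hat\sigma\sqrt{\frac{h(r)}m}+\frac C{\sqrt m}\sum_{j=1}^{j_*}r_j\sqrt{h(r_j)}+4u.$$

Since $h$ is nonincreasing, the sum is at most $2\int_{u/2}^{r/2}\sqrt{h(s)}\,ds$. Now remove the conditioning, using $\mathbb E\hat\sigma^2=\sigma^2$. The case $u=0$ follows by taking a limit. ∎

*Proof of Corollary 2.2.* (a) Dividing the parameter cube into smaller cubes gives $h(s)\le1+M\log(1+2\Lambda/s)$. Apply Theorem 2.1(ii) with $u=0$ and $r=\sigma$.

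(b) Suppose that two networks have the same widths, and that their component functions differ by at most $s$ on the cubes of radius $R$. Induction over the layers shows that their distance is at most $Cs$. These cubes have dimension at most $2w$, so Fact B.3 gives $h(s)\le C_ws^{-2w}$ for $s\le2$. Take $u=r=(\sigma^2/m)^{1/(2w+2)}$.

(c) Taking $u=r$ gives the error term $C\inf_{r>0}(r^2+h(r)\sigma^2/m)$. It therefore suffices to bound $h(r)$ by a finite quantity for each $r$. We use iterated degree measures, as in Rauchwerger et al. (2024).

For a compact metric space $Z$, let $\mathcal M(Z)$ be the set of measures of mass at most one. It is compact under $\|\cdot\|_{\rm BL}$. Put $Z_0=[-B-1,B+1]^F$ and $Z_t=Z_{t-1}\times\mathcal M(Z_{t-1})$. Assign to node $i$ the points $z_i^0=\mathbf f_i$ and $z_i^t=(z_i^{t-1},\sum_jP_{ij}\delta_{z_j^{t-1}})$.

Then $\mathbf f_i^{(t)}=\varphi_t(z_i^t)$, where $\varphi_0$ is the identity and

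$$\varphi_t(z,\kappa)=\Psi^{(t)}\Big(\varphi_{t-1}(z),\int\Phi^{(t)}\big(\varphi_{t-1}(z),\varphi_{t-1}(z')\big)\,d\kappa(z')\Big).$$

By induction, $\varphi_t$ is bounded by $R$ and is $C$-Lipschitz, regardless of the widths. Each loss is thus a bounded $C$-Lipschitz function on the compact space $\mathcal M(Z_T)\times[\Gamma]$, evaluated at $(N^{-1}\sum_i\delta_{z_i^T},y)$. The Arzelà–Ascoli theorem completes the proof. ∎

**Discussion and comparison with Maskey et al. (2024).** Take $D=2$ and fix $N$ in (2). The example satisfies the assumptions of that paper, including its condition $W(x,x)=1$, and gives $\mathcal E_m\ge c_Nm^{-1/2}$. Hence (1) fails for any constants independent of $m$, even if the widths are fixed.

The gap is in Section 4 of that paper. There, the expected supremum of a squared empirical deviation is replaced by $1/m$ times the variance of a supremum. Independence gives the factor $1/m$ for each fixed network, but not inside a supremum over networks.

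This objection does not concern their uniform convergence estimate. Combined with the argument for Theorem 2.1(i), that estimate would give a size-dependent term $N^{2\alpha-1/(D+1)}\log N$, without the factor $1/m$. Theorem 2.1(i) improves this term to $\omega_D(N^{1-\alpha})^2$. For example, when $D=3$, the range of decay grows from $\alpha<1/8$ to $\alpha<1$, and the rate for dense graphs improves from $N^{-1/4}\log N$ to $N^{-2/3}$.

## 5 Examples Attaining the Bounds

This section proves Theorem 2.3. All networks below have one layer and Lipschitz constants at most $1$. Larger depths are obtained by appending layers with $\Psi(x,v)=x$. When $\Gamma=1$ we take $\Upsilon(z)=1-z$, so that the loss equals the pooled feature whenever that lies in $[0,1]$. By Jensen's inequality, it suffices to bound the expected supremum of $|R_{\rm emp}-R_{\rm exp}|$ from below and square the result.

In an independent test graph, let $k$ be the number of neighbors of node $1$ other than itself. Since $\mathbb Ek\ge n/2\ge1/2$, Chernoff's bound gives

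$$\mathbb P(k\ge n/4)\ge c_0:=1-e^{-1/16}.$$

On this event $k\ge1$. Because $W\equiv1$, the edges are independent of the latent points.

*Proof of (2).* Let $S\subset[0,1]^{2D}$ be the set of feature pairs on the training edges. Then $\mathbb E|S|\le mNn$. Choose

$$\Phi(x,x')=\min\{1,d((x,x'),S)\},\qquad\Psi(x,v)=v,$$

with $d(\cdot,\emptyset)=\infty$. This network has $R_{\rm emp}=0$.

Choose $r$ with $(2r)^{2D}=1/(2mNn)$. The $r$-neighborhood of $S$ has expected volume at most $1/2$. So the message along a test edge that is not a loop has expectation at least $r/2$. If $k\ge1$, such edges carry at least half of the aggregation weight at node $1$. By exchangeability, $\mathbb ER_{\rm exp}\ge c_0r/4$. ∎

*Proof of (3).* Let $S_1,\dots,S_b$ be the feature sets of the nonempty training neighborhoods. Choose

$$\Phi(x,x')=\big(1,d(x',S_1),\dots,d(x',S_b)\big),\qquad\Psi(x,v)=\min_lv_l.$$

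Every training node has output zero: either it is isolated, or the coordinate of its own neighborhood vanishes. Hence $R_{\rm emp}=0$.

Put $j=\lceil n/8\rceil$, and define $r$ by $(2r)^D=(2mN)^{-8/n}/(6en)$. Condition on a value $k\ge n/4$, so that $j\le\lceil k/2\rceil$. Given a training neighborhood $S$, call a test neighbor *close* if it lies within distance $r$ of $S$. The $k$ neighbors are close independently, each with probability at most $|S|(2r)^D$. Markov's inequality for the number of $j$-sets of close neighbors gives

$$\mathbb P(\text{at least }k/2\text{ are close}\mid S)\le\frac{\binom kj}{\binom{\lceil k/2\rceil}j}\big(|S|(2r)^D\big)^j\le\big(2e|S|(2r)^D\big)^j.$$

The size $|S|$ is binomial with mean $n$. It satisfies $\mathbb E[|S|\varphi(|S|)]\le n\,\mathbb E\varphi(|S|+1)$ for nonnegative nondecreasing $\varphi$. Iterating gives $\mathbb E|S|^j\le(n+j)^j\le(3n)^j$. A union bound over the $mN$ training nodes therefore has total probability at most

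$$mN\big(6en(2r)^D\big)^j\le\frac12.$$

Outside this union, every aggregated coordinate at test node $1$ is at least $rk/(2(k+1))\ge r/4$. Thus $\mathbb ER_{\rm exp}\ge c_0r/8$. ∎

*Proof of part (ii).* Take $\Phi=0$ and $\Psi_\theta(x,v)=\max_l\theta_lx_l$, with $\theta\in[0,1]^M$.

For the first bound, let $f=e_l$ on the $l$-th of $M$ equal subintervals of $[0,1]$, with no noise. The supremum of $|R_{\rm emp}-R_{\rm exp}|$ is the total variation distance between the uniform law on $[M]$ and an empirical law of $mN$ samples.

For the second, let $f=0$ and $g\equiv\varepsilon e_l$, with $l$ uniform in $[M]$. The supremum is $\varepsilon$ times the corresponding distance for $m$ samples.

For the third, take $\Gamma=M$ equally likely classes with $f^y\equiv e_y$. Use $\Psi(x,v)=x$ and $\Upsilon_\theta(z)=(\theta_lz_l)_l$ instead. The loss is $1-\theta_y$, so the supremum is again the distance for $m$ samples.

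Fact B.4 gives all three bounds. ∎

## 6 Conclusion

Large graphs compensate for network complexity at every sparsity level down to bounded average degree. For parametric classes, the gain is the full factor $1/N$, up to a logarithm. For the unrestricted Lipschitz class, the rate is governed by the average degree, and further training graphs do not improve this term until their number is exponential in that degree.

Several gaps remain. For fixed width, our exponents differ: they are $1/(w+1)$ and $1/w$ at $\alpha=1$. For unrestricted width, the bounds differ by logarithms at $D=2$ and do not match for $D<2$. At $\alpha=1$ we prove convergence for that class without an explicit rate. Finally, our constants grow exponentially with the depth, and we make no claim about numerical tightness.

## Appendix A: Concentration Analysis

### A.1 Proof of Lemma 3.2

Given $\mathbf A$, run two independent walks with uniform starts and transition matrix $P$, one after the other, for at most $T$ steps each. A *history* records the positions visited so far, with neither walk killed. Its probability given $\mathbf A$ is

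$$w(\mathbf A)=N^{-b}\prod_{\text{steps }u\to v}\frac{a_{uv}}{s_u},$$

where $b\in\{1,2\}$ is the number of walks started. Let $S$ be the set of visited nodes, so that $|S|\le2T+2$, and let $i$ be the current node. We claim that

$$\mathbb E[w/s_i]\le\frac C{\rho N}\,\mathbb Ew.\tag{7}$$

For normalized sums this is immediate. For mean aggregation, take $k\notin S$. The variable $a_{ik}$ has not been traversed. Setting it to $1$ at most doubles $s_i$, and leaves $s_u$ unchanged for all other $u\in S$. By independence of the edge variables,

$$\mathbb E[wP_{ik}]=p_{ik}\,\mathbb E\big[(w/s_i)|_{a_{ik}=1}\big]\ge2^{-2T-1}p_{ik}\,\mathbb E[w/s_i].$$

Sum over $k\notin S$. The left side sums to at most $\mathbb Ew$, while

$$\sum_{k\notin S}p_{ik}\ge\rho(\delta N-2T-2)\ge\delta\rho N/2.$$

This proves (7).

Now let $a_{ij}$ be any edge variable that the history has not traversed. Setting it to $1$ cannot increase $w/s_i$. Hence

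$$\mathbb E[wP_{ij}]\le p_{ij}\,\mathbb E[w/s_i]\le\frac CN\,\mathbb Ew.\tag{8}$$

In words, given the history alone, the next step uses any specified untraversed edge with probability at most $C/N$.

A walk that is at node $j$ at time $t$ either started there or first entered $j$ along an untraversed edge. By (8), $\mathbb E\pi_t(j)\le(1+CT)/N$, which gives the first bound. Summing (7) over the one-walk histories of length $t$ that end at a given node gives the second.

The quantity $\mathbb E\sum_j\pi_t(j)^2$ is the probability that both walks are at the same node after $t$ steps. On this event, the second walk starts in, or enters, the range of the first. The edge used at its first entry is untraversed, in the undirected model too. Indeed, all edges used by the first walk have both ends inside that range, and all earlier edges of the second have both ends outside it.

The range has at most $T+1$ nodes, so (8) bounds this probability by $(T+1)(1+CT)/N$. Summing (7) over the two-walk histories that end at a common node also gives

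$$\mathbb E\sum_j\pi_t(j)^2\,\frac{\rho N}{s_j}\le\frac CN.$$

Finally, use $\pi(j)^2\le(T+1)\sum_t\pi_t(j)^2$. ∎

### A.2 Proof of Proposition 3.3

*The mean.* The function $\psi$ is affine in the probability $p_e$ of each edge variable $e=(i,j)$, with derivative $\mathbb E[\ell|_{a_e=1}-\ell|_{a_e=0}]$. One of these two graphs is $\mathbf A$ itself. Lemmas 3.1 and 3.2 therefore give

$$|\partial\psi/\partial p_e|\le C\,\mathbb E\Big[\frac{\pi(i)}{s_i}+\frac{\pi(j)}{s_j}\Big]\le\frac C{\rho N^2}.$$

Integrate along the segment from $p$ to $p'$, which consists of regular matrices. The dependence on the features follows from Lemma 3.1 and $\mathbb E\pi(i)\le C/N$. This proves (6).

*The coupling.* Let $\mathbb P$ be the law of $\mathbf A$. Let $\mathbb Q\ll\mathbb P$ have relative entropy $\mathcal K$ with respect to $\mathbb P$. We show that

$$|\mathbb E_{\mathbb Q}\ell-\mathbb E_{\mathbb P}\ell|\le C\sqrt{\mathcal K/N}.\tag{9}$$

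Edge variables with $p_e\in\{0,1\}$ have the same deterministic value under both laws, and we leave them out of the coupling. Order the others, and let $\zeta_e$ be independent uniform variables on $[0,1]$. Define successively

$$a_e=\mathbf 1\{\zeta_e\le p_e\},\qquad a'_e=\mathbf 1\{\zeta_e\le q_e\},$$

where $q_e$ is the $\mathbb Q$-probability of edge $e$ given the preceding values $a'_{<e}$. Then $\mathbf A\sim\mathbb P$ and $\mathbf A'\sim\mathbb Q$. Define $b_e\ge0$ by

$$b_e^2=(\sqrt{q_e}-\sqrt{p_e})^2+(\sqrt{1-q_e}-\sqrt{1-p_e})^2.$$

This squared Hellinger distance is at most the relative entropy of $\mathrm{Ber}(q_e)$ with respect to $\mathrm{Ber}(p_e)$. The chain rule thus gives $\sum_e\mathbb Eb_e^2\le\mathcal K$.

*One edge.* The later entries of $\mathbf A$ are independent of $\zeta_{\le e}$. Therefore

$$z_e:=\Pr(a_e'\ne a_e\mid\mathbf A,\zeta_{<e})=a_e\frac{(p_e-q_e)_+}{p_e}+(1-a_e)\frac{(q_e-p_e)_+}{1-p_e}.$$

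Put $\xi_e=2b_e/\sqrt{p_e}$ if $a_e=1$, and $\xi_e=4b_e/\sqrt{1-p_e}$ if $a_e=0$. Then $\mathbb E[\xi_e^2\mid\zeta_{<e}]=20b_e^2$, and

$$z_e\le\sqrt{a_e+p_e}\;\xi_e+\xi_e^2.\tag{10}$$

To verify (10), drop the index and consider three cases.

- If $a=1$, then $(p-q)_+\le2\sqrt p\,b$, so $z\le\xi$.
- If $a=0$ and $p\ge1/2$, then $(q-p)_+\le2\sqrt{1-p}\,b$, so $z\le\xi/2\le\sqrt p\,\xi$.
- If $a=0$ and $p<1/2$, then $(q-p)_+\le2\sqrt p\,b+b^2$, so $z\le4\sqrt p\,b+2b^2\le\sqrt p\,\xi+\xi^2$.

*One row.* Let $H_i=\mathbb E[\sum_j\xi_{ij}^2\mid\mathbf A]$. Each edge variable occurs in at most two rows, so $\sum_i\mathbb EH_i\le40\mathcal K$. By (10) and conditional Cauchy–Schwarz,

$$\mathbb E\Big[\sum_j|a_{ij}-a'_{ij}|\;\Big|\;\mathbf A\Big]\le\sqrt{(d_i+\rho N)H_i}+H_i.$$

Now use the bound on $\Delta_i$ from Lemma 3.1, together with $s_i\ge\max(d_i,1)$ and $\min(1,H_i)\le\sqrt{H_i}$. This yields

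$$\mathbb E[\Delta_i\mid\mathbf A]\le\frac{2\sqrt{(d_i+\rho N)H_i}}{s_i}+2\min(1,H_i)\le4\sqrt{(1+\rho N/s_i)H_i}.$$

*The whole graph.* Since $\pi$ depends only on $\mathbf A$, Lemma 3.1 and Cauchy–Schwarz give

$$|\mathbb E_{\mathbb Q}\ell-\mathbb E_{\mathbb P}\ell|\le C\Big(\mathbb E\sum_i\pi(i)^2\Big(1+\frac{\rho N}{s_i}\Big)\Big)^{1/2}\Big(\sum_i\mathbb EH_i\Big)^{1/2}.$$

Lemma 3.2 now proves (9).

Finally, for $\lambda\in\mathbb R$, choose $d\mathbb Q\propto e^{\lambda\ell}d\mathbb P$. Then

$$\log\mathbb E_{\mathbb P}e^{\lambda(\ell-\psi)}=\lambda(\mathbb E_{\mathbb Q}\ell-\psi)-\mathcal K\le C|\lambda|\sqrt{\mathcal K/N}-\mathcal K\le\frac{C^2\lambda^2}{4N}.$$

This is the required sub-Gaussian bound. ∎

## Appendix B: Miscellaneous Results

**Fact B.1** (Vershynin, 2018, Chapter 2; Boucheron et al., 2013, Theorem 6.2). Let $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Z^2/t^2}\le2\}$. The following hold with absolute constants.

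- If $\mathbb Ee^{\lambda Z}\le e^{\lambda^2t^2}$ for all $\lambda$, or if $|Z|\le t$, then $\|Z\|_{\psi_2}\le Ct$.
- Centering increases the norm by at most a constant factor.
- Independent centered variables satisfy $\|\sum_iZ_i\|_{\psi_2}^2\le C\sum_i\|Z_i\|_{\psi_2}^2$.
- Arbitrary variables satisfy $\|\max_{i\le k}|Z_i|\|_{L^2}\le C\sqrt{1+\log k}\,\max_i\|Z_i\|_{\psi_2}$.
- (McDiarmid.) If $Z$ is a function of $k$ independent variables and each can change it by at most $t$, then $\|Z-\mathbb EZ\|_{\psi_2}\le Ct\sqrt k$.

Directly from the definition, an event $E$ satisfies $\|\mathbf 1_E\|_{\psi_2}=(\log(1+1/\mathbb P(E)))^{-1/2}$.

**Fact B.2.** Let $\chi$ satisfy condition 1 of admissibility. Let $\hat\kappa$ be the empirical measure of $k$ independent samples from any probability measure $\kappa$ on $\chi$. Then $\mathbb E\|\hat\kappa-\kappa\|_{\rm BL}^2\le C\omega_D(k)^2$.

Indeed, Theorem 1.1 of Boissard and Le Gouic (2014) bounds the expected $1$-Wasserstein distance, and hence $\mathbb E\|\hat\kappa-\kappa\|_{\rm BL}$, by

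$$C\inf_{0<u\le1}\Big(u+k^{-1/2}\int_u^1\sqrt{C_\chi r^{-D}}\,dr\Big)\le C\omega_D(k).$$

The variance is at most $C/k$ by McDiarmid's inequality.

**Fact B.3** (Kolmogorov and Tikhomirov, 1959). Real functions on a fixed cube in $\mathbb R^q$, with a common bound and a common Lipschitz constant, have uniform $r$-nets of size $\exp(O(r^{-q}))$ as $r\to0$.

**Fact B.4.** For $k\ge M\ge2$, the expected total variation distance between the uniform law on $[M]$ and its empirical law from $k$ samples is at least $c\sqrt{M/k}$.

To see this, let $Z$ be a centered $\mathrm{Bin}(k,1/M)$ variable. Its variance satisfies $v\ge k/(2M)\ge1/2$, and $\mathbb EZ^4\le v+3v^2\le5v^2$. Hölder's inequality gives $\mathbb E|Z|\ge v^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{v/5}$. The expected distance equals $M\,\mathbb E|Z|/(2k)$.
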